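\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\vt}{\vartheta}
\newcommand{\s}{^\star}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\tr}{^{\rm T}}
\newcommand{\one}{{\boldsymbol 1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[Rare-event simulation of modulated linear fluid networks]{Markov-modulated linear stochastic fluid networks:\\ the cost of exponential twisting,\\ and a strongly efficient alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

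\begin{abstract}
We study the simulation of the probability that the storage vector of a Markov-modulated linear stochastic fluid network, with arrival rates multiplied by $n$, exceeds a level proportional to $n$. For slow modulation, Boxma, Cahen, Koops and Mandjes showed that their importance sampling algorithm needs $\e^{o(n)}$ runs. If the moment generating functions of the jobs have open domains, we sharpen this to $\exp(O(n^{1/3}(\log n)^{2/3}))$. A two-node network attains this order, with an explicit constant, so that their algorithm is not polynomial in general. We then construct a different change of measure, under which the number of runs is bounded in $n$. It requires only light-tailed jobs, covers all modulation speeds between $1$ and $n$, and also applies to two first-passage probabilities. For a fixed network, its set-up and its runs take polynomial time in a real-number model of computation, with a degree that is linear in the number of nodes.
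\end{abstract}

\maketitle

\section{Introduction}
In a {\it linear stochastic fluid network} \cite{KW}, random amounts of fluid are delivered to $L$ nodes at Poisson epochs. Each node releases fluid at a rate proportional to its content, and fixed fractions of this output are passed on to the other nodes. In the {\it Markov-modulated} version \cite{KS}, all parameters are functions of a finite-state background chain $J$. Given the path of $J$ the storage vector is compound Poisson, and most difficulties come from averaging over that path.

Multiply the arrival rates by $n$, and let $p_n$ be the probability that the storage vector at a fixed time $t$ is componentwise at least $na$. As $p_n$ is typically exponentially small, it is natural to estimate it by importance sampling. Such a method is judged by the number of runs $\Sigma_n$ that it needs for a prescribed relative precision.

Boxma, Cahen, Koops and Mandjes \cite{BCKM} proposed to draw $J$ from its original law, and then to twist the input exponentially, with a twist that depends on the sampled path. Without modulation they found that $\Sigma_n$ is of order $n^{D/2}$, where $D$ is the number of positive components of the twist. For slow modulation, in which $J$ does not depend on $n$, their main result \cite[Prop.~3]{BCKM} is that $\log\Sigma_n=o(n)$. Their experiments with a single modulated node showed roughly linear growth. They left fast modulation and first-passage probabilities for future research \cite[Section~5]{BCKM}.

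\medskip

We improve their main result in two ways. Throughout, the network is fixed and starts empty, and the target event has positive probability. Write
\[\varphi_n:=n^{1/3}(\log n)^{2/3}.\]
\begin{itemize}
\item[$\circ$] {\it We determine the worst-case growth of $\Sigma_n$ for the algorithm of \cite{BCKM}.} Suppose that the moment generating functions ({\sc mgf}s) of the jobs have open domains, as they do for exponential, gamma or bounded jobs. Then $\log\Sigma_n=O(\varphi_n)$ for every slowly modulated network (Proposition~\ref{P1}). For a specific network with two nodes and two background states, $\log\Sigma_n/\varphi_n$ converges to an explicit positive constant (Proposition~\ref{P3}). Two nodes are needed for this: for one node with positive release rates and exponentially small $p_n$, the growth is at most polynomial (Proposition~\ref{P2}).
\item[$\circ$] {\it We construct a change of measure with $\Sigma_n=O(1)$} (Proposition~\ref{P4}). Here the {\sc mgf}s need only be finite near the origin. The bound is uniform over all speeds of $J$ between $1$ and $n$, and it also holds for both first-passage probabilities of \cite[Section~5]{BCKM}. In the real-number model of Section~\ref{S41}, the total expected work for a given precision, set-up included, is $O(n^{2L+5})$.
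\end{itemize}
The scale $\varphi_n$ arises because a network need not have a most likely background path. The optimum may be approached only by ever faster switching. A well-chosen path with $m$ jumps then misses the optimal decay rate by $O(m^{-2})$, while following such a path has probability $\exp(-O(m\log m))$. Balancing $n/m^2$ against $m\log m$ gives $\varphi_n$.

\medskip

Apart from \cite{BCKM}, the closest work concerns a single modulated infinite-server queue. Blom and Mandjes \cite{BM} found its decay rate. Blom, De Turck and Mandjes \cite{BTM} obtained exact asymptotics, and proposed to steer $J$ towards the optimal path. That path has finitely many jumps, which makes the prefactor polynomial; our Proposition~\ref{P2} rests on the same mechanism. Estimators with bounded $\Sigma_n$, called {\it strongly efficient}, are known for light-tailed i.i.d.\ sums \cite{BLG,DJA} and for overflows in Jackson networks \cite{BL}. We know of no earlier polynomial bound for general modulated linear fluid networks.

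Our new sampler follows Dyer's method for counting knapsack solutions \cite{DY}: round the problem so that the target set grows slightly, and sample exactly from the larger set by dynamic programming. The step that is specific to our model is to show that the rounding increases an exponentially small probability by a bounded factor only. Relaxed paths, needle variations and the maximum principle are classical tools from optimal control \cite{WA}. Other borrowed ideas are credited where they are used.

\medskip

Section~\ref{S2} contains the upper bounds for the algorithm of \cite{BCKM}, and Section~\ref{S3} the network that attains the general bound. The strongly efficient algorithm is developed in Section~\ref{S4}. Section~\ref{S5} discusses limitations, and three lemmas are proved in the appendices.

\section{Slow modulation, exponential twisting}\label{S2}
We first fix the model and recall the algorithm of \cite{BCKM}. We then bound its number of runs, for general networks and for a single node.

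\subsection{Preliminaries}\label{S21}
The chain $J$ has irreducible generator $Q=(q_{jj'})$ on $\{1,\ldots,d\}$ and starts in $j_0$. While $J=j$, jobs arrive at rate $n\lambda_j\ge0$. A job is a vector $B\in\RR_+^L$ with law $F_j$ and {\sc mgf} $\beta_j$; we take $B=0$ if $\lambda_j=0$. The storage vector $Y_n$ starts at $0$, and obeys $Y_n'=-R_j\tr Y_n$ between arrivals. The matrix $R_j$ has non-positive off-diagonal entries and non-negative row sums.

Let $\bar\lambda:=\max_j\lambda_j$ and $\bar q:=\max_j|q_{jj}|$, and let $\rho>0$ bound the diagonal entries of all $R_j$. We write $|\cdot|$ for the $\ell^1$-norm, $\|\cdot\|$ for the maximal absolute row sum, and $\one$ for the all-ones vector. Inequalities between vectors hold componentwise. Constants $C$ may change from line to line; they depend on the model but not on $n$.

Fix $t>0$ and $a\in\RR_+^L\setminus\{0\}$, and put
\[p_n:=\PP(Y_n(t)\ge na),\qquad S:=\{\ell:a_\ell>0\}.\]
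Throughout the paper we assume that $p_1>0$. In this section we also assume:
\begin{equation}\label{open}
\mbox{each of the sets ${\mathscr D}_j:=\{\vt\in\RR^L:\beta_j(\vt)<\infty\}$ is open.}
\end{equation}
Let ${\mathscr D}:=\bigcap_j{\mathscr D}_j$ and $\kappa_j:=\lambda_j(\beta_j-1)$. Each $\kappa_j$ is convex, non-decreasing and lower semicontinuous, and it is analytic on ${\mathscr D}_j$.

A {\it path} is a step function $f:[0,t]\to\{1,\ldots,d\}$. A {\it relaxed path} is a measurable function $w=(w_1,\ldots,w_d)$ on $[0,t]$ whose values are probability vectors. We identify a path $f$ with the relaxed path $w_j=1_{\{f=j\}}$. For $u\le s$ define $P_w(u,s)$ by
\[\frac{\partial}{\partial u}P_w(u,s)=\sum_jw_j(u)R_j\,P_w(u,s),\qquad P_w(s,s)={\rm Id},\]
and abbreviate $P_w(u):=P_w(u,t)$. These matrices are substochastic, and for $u\le v\le s$,
\begin{equation}\label{prop}
P_w(u,s)=P_w(u,v)P_w(v,s),\qquad P_w(u,s)_{\ell\ell}\ge\e^{-\rho(s-u)}.
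\end{equation}
If jobs $B_i$ arrive at the epochs $u_i$, then
\begin{equation}\label{shot}
Y_n(s)=\sum_{u_i\le s}P_J(u_i,s)\tr B_i.
\end{equation}
Hence, given $J=f$, the vector $Y_n(t)$ is compound Poisson with log-{\sc mgf} $n\Lambda_f$, where
\[\Lambda_w(\vt):=\sum_j\int_0^tw_j(u)\,\kappa_j(P_w(u)\vt)\,\dd u\qquad(\mbox{with }0\cdot\infty=0).\]

We will twice use the following operation. To {\it insert state $j$ at time $u_0$ for a duration $\tau<t$}, put
\[\alpha(u):=(1-\tau/t)\,u+\tau\,1_{\{u\ge u_0\}}.\]
Define $w^\tau(\alpha(u)):=w(u)$, and let $w^\tau$ be in state $j$ on the {\it gap}, the interval of length $\tau$ that $\alpha$ skips. Note that $\alpha(t)=t$. Since $\|R_i\|\le2\rho$, Duhamel's formula shows that the compression of time and the gap each change a matrix $P$ by at most $2\rho\tau$. Thus
\begin{equation}\label{ins}
\|P_{w^\tau}(\alpha(u),\alpha(s))-P_w(u,s)\|\le4\rho\tau.
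\end{equation}
For $u=u_0$ this remains true if $\alpha(u_0)$ is replaced by any point of the gap.

\subsection{Tail probabilities, change of measure}
Let ${\mathscr K}:=\{\vt\ge0:\vt_\ell=0\mbox{ for }\ell\notin S\}$ and $p_n(f):=\PP(Y_n(t)\ge na\,|\,J=f)$. Define
\[\Phi_w(\vt):=\langle\vt,a\rangle-\Lambda_w(\vt),\qquad\II_f:=\sup_{\vt\in{\mathscr K}}\Phi_f(\vt),\qquad\II\s:=\inf_f\II_f,\]
where the infimum runs over all paths. As $\Lambda_f$ is non-decreasing, $\II_f$ is also the supremum over all $\vt\ge0$. It is the conditional decay rate of \cite{BCKM}, written in dual form. Chernoff's bound gives $p_n(f)\le\e^{-n\II_f}$, so that $p_n\le\e^{-n\II\s}$ and $\II\s<\infty$.

On ${\mathscr K}$ the function $\Phi_w$ is concave and upper semicontinuous. From $4(\e^{x/2}-1)\le\e^x$ we get $4\Lambda_w(\vt/2)\le\Lambda_w(\vt)+\bar\lambda t$. Whenever $\Phi_w(\vt)$ is finite, this can be written as
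\begin{equation}\label{coer}
\langle\vt,a\rangle\le4\Phi_w(\vt/2)-\Phi_w(\vt)+\bar\lambda t.
\end{equation}
In particular, if $\II_f<\infty$, then the supremum is attained at some $\vt_f$.

A run of the algorithm of \cite{BCKM} first samples $J=f$ under $\PP$. If $\II_f=\infty$, then $p_n(f)=0$ and we let the run return $0$. Otherwise it samples $Y_n(t)$ from its conditional law twisted by $\vt_f$, and returns
\[Z_n:=\exp\big(-\langle\vt_f,Y_n(t)\rangle+n\Lambda_f(\vt_f)\big)\,1_{\{Y_n(t)\ge na\}}.\]
Call the sampling measure $\QQ$. For relative precision $\varepsilon$ and critical value $T$, the number of runs is
\begin{equation}\label{runs}
\Sigma_n:=\frac{T^2}{\varepsilon^2}\,\frac{{\rm Var}_\QQ Z_n}{(\EE_\QQ Z_n)^2}.
\end{equation}
Because $\EE_\QQ(Z_n\,|\,J)=p_n(J)$ and $Z_n\le\e^{-n\II_J}$, we have
\begin{equation}\label{sand}
\EE\,p_n(J)^2\le\EE_\QQ Z_n^2\le\EE\,\e^{-2n\II_J}\le\e^{-2n\II\s}.
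\end{equation}

\subsection{Efficiency properties for general networks}\label{S23}
In view of (\ref{sand}), we need a good lower bound on $p_n$. It comes from three lemmas, which are proved in Appendices A, B and C.

The first provides an optimal relaxed path whose twist stays inside the domains of all the {\sc mgf}s. Put
\[U_w:=\{\vt\in{\mathscr K}:P_w(u)\vt\in{\mathscr D}\mbox{ for all }u\in[0,t]\},\qquad\hat\II_w:=\sup_{\vt\in U_w}\Phi_w(\vt).\]

\begin{lemma}\label{L1}
There are a relaxed path $w$ that minimizes $\hat\II_w$, and a vector $\vt\s\in U_w$, such that $\Phi_w(\vt\s)=\hat\II_w\le\II\s$. The vector $b\s:=\nabla\Lambda_w(\vt\s)$ satisfies $b\s\ge a$ and $\langle\vt\s,b\s-a\rangle=0$.
\end{lemma}

The second is a lower bound in the spirit of Ney \cite{NEY}. It is less precise than his, but it is uniform in the path and allows singular covariance matrices.

\begin{lemma}\label{L2}
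For each compact ${\mathscr C}\subset{\mathscr D}$ there is a $C$ with the following property. Let $f$ be a path, and let $\vt\ge0$ satisfy $P_f(u)\vt\in{\mathscr C}$ for all $u$. Suppose that $b:=\nabla\Lambda_f(\vt)\ge(1-\epsilon)a$, where $0\le\epsilon\le\frac12$. Then, for $n\ge2$,
\[\log p_n(f)\ge-n\big(\langle\vt,b\rangle-\Lambda_f(\vt)\big)-C\big(n\epsilon+(\log n)^2\big).\]
If $L=1$, then $(\log n)^2$ can be replaced by $\log n$.
\end{lemma}

The third is an approximation tool. Let ${\rm dist}(f,g)$ be the Lebesgue measure of $\{f\ne g\}$.

\begin{lemma}\label{L3}
Let $w$ be a relaxed path and $\vt\in U_w$. There are a compact ${\mathscr C}\subset{\mathscr D}$, a constant $C$, and for each large $m$ a path $g$ with at most $d^2m$ pieces, such that every path $f$ with ${\rm dist}(f,g)\le m^{-2}$ satisfies $P_f(u)\vt\in{\mathscr C}$ for all $u$, and
\[|\Lambda_f(\vt)-\Lambda_w(\vt)|+|\nabla\Lambda_f(\vt)-\nabla\Lambda_w(\vt)|\le Cm^{-2}.\]
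If $w$ is itself a path, one can take $g=w$.
\end{lemma}

We also need the probability that $J$ stays close to a given path. If $g$ has at most $k$ pieces and $0<\epsilon\le\frac12$, then
\begin{equation}\label{tube}
\PP({\rm dist}(J,g)\le\epsilon)\ge(\epsilon/k)^{Ck}.
\end{equation}
To see this, use irreducibility to add sojourns of length zero to $g$, so that it starts in $j_0$ and makes $k'\le dk$ transitions, all of positive rate. Its vector of sojourn times $x$ lies in the simplex ${\mathscr S}$ of non-negative vectors with sum $t$. With $\delta:=\min\{1,\epsilon/(dkt)\}$, each vector in $(1-\delta)x+\delta{\mathscr S}$ moves every jump by at most $\delta t$, and so describes a path within distance $\epsilon$ of $g$. The corresponding jump epochs fill a volume $(\delta t)^{k'}/k'!$. On this set their density is at least $q^{k'}\e^{-\bar qt}$, where $q$ is the smallest positive transition rate. This gives (\ref{tube}).

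Now take $w$ and $\vt\s$ from Lemma~\ref{L1}, and $g$ from Lemma~\ref{L3}. If ${\rm dist}(f,g)\le m^{-2}$, then $b=\nabla\Lambda_f(\vt\s)$ satisfies
\[b\ge(1-Cm^{-2})a,\qquad\langle\vt\s,b\rangle-\Lambda_f(\vt\s)\le\hat\II_w+Cm^{-2}.\]
Lemma~\ref{L2} and (\ref{tube}) therefore yield, for all large $m$,
\[\log p_n\ge-n\hat\II_w-C\big(nm^{-2}+m\log m+(\log n)^2\big).\]
With $m=\lceil(n/\log n)^{1/3}\rceil$ the error term is $O(\varphi_n)$. Since $p_n\le\e^{-n\II\s}$, it follows that $\hat\II_w=\II\s$. Together with (\ref{sand}) this proves our first result.

\begin{proposition}\label{P1}
Consider a slowly modulated network that satisfies $(\ref{open})$ and $p_1>0$. There is a $C$ such that, for all $n\ge2$,
\[\e^{-n\II\s-C\varphi_n}\le p_n\le\e^{-n\II\s},\]
and the number of runs of the algorithm of \cite{BCKM} satisfies
\[\Sigma_n\le\exp\big(C\,n^{1/3}(\log n)^{2/3}\big).\]
\end{proposition}

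\subsection{Efficiency properties for a single node}
Let $L=1$ and $R_j=r_j>0$, and suppose that $\II\s>0$. We show that the relaxed path $w$ of Lemma~\ref{L1} can be replaced by an ordinary one.

As $\Phi_w(\vt\s)=\II\s>0$, we have $\vt\s>0$, and hence $\Lambda_w'(\vt\s)=a$ and $\Lambda_w''(\vt\s)>0$. Put
\[\theta(u):=P_w(u)\vt\s,\qquad\zeta(u):=\sum_i\int_0^uw_i(v)\,\theta(v)\,\kappa_i'(\theta(v))\,\dd v,\qquad H_j:=\kappa_j(\theta)-r_j\zeta.\]
For any relaxed path $\tilde w$, let $w_\epsilon:=w+\epsilon(\tilde w-w)$. By the implicit function theorem, for small $\epsilon\ge0$ the concave function $\Phi_{w_\epsilon}$ has a critical point in $U_{w_\epsilon}$ that depends smoothly on $\epsilon$. The minimality of $w$ then gives
\[0\ge\frac{\dd}{\dd\epsilon}\Lambda_{w_\epsilon}(\vt\s)\Big|_{\epsilon=0}=\sum_j\int_0^t(\tilde w_j(u)-w_j(u))H_j(u)\,\dd u,\]
where the equality follows from $P_w(u)=\exp(-\int_u^t\sum_jw_jr_j)$ and Fubini's theorem. So, for almost every $u$, the vector $w(u)$ is supported on the states that attain $H(u):=\max_jH_j(u)$.

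The function $H$ is Lipschitz. At almost every $u$, its derivative equals $H_j'(u)$ for each maximizing $j$. Using $\theta'=\theta\sum_jw_jr_j$, we find that almost everywhere
\[H'=\sum_jw_jH_j'=\theta'\sum_jw_j\kappa_j'(\theta)-\zeta'\sum_jw_jr_j=0.\]
Thus $H$ is the constant $\max_j\kappa_j(\theta(0))>0$. Define $h_j(x):=(\kappa_j(x)-H)/r_j$. Then $h_j(\theta(u))\le\zeta(u)$, with equality exactly when $H_j(u)=H$. Hence $w(u)$ is supported on the states that maximize $h_j(\theta(u))$.

The $h_j$ are analytic in a neighborhood of $[0,\vt\s]$. If $h_i\equiv h_j$, then evaluating at $0$ shows that $r_i=r_j$, and so $\kappa_i=\kappa_j$. Otherwise $h_i$ and $h_j$ agree at only finitely many points of $[0,\vt\s]$. As $\theta$ is strictly increasing, $[0,t]$ splits into finitely many intervals, on each of which $w$ uses only states with one and the same pair $(r_j,\kappa_j)$. Choosing one such state per interval gives a path $g$ with $P_g=P_w$ and $\Lambda_g=\Lambda_w$.

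We now repeat the argument of Section~\ref{S23} with this fixed $g$ and $m=\lceil\sqrt n\,\rceil$. The right-hand side of (\ref{tube}) is at least $n^{-C}$, and the case $L=1$ of Lemma~\ref{L2} gives $p_n\ge n^{-C}\e^{-n\II\s}$. By (\ref{sand}) we arrive at the following.

\begin{proposition}\label{P2}
In the setting of Proposition~$\ref{P1}$, let $L=1$, let all release rates be positive, and let $\II\s>0$. Then there is a $C$ such that $\Sigma_n\le n^C$ for all $n\ge2$.
\end{proposition}

\section{Two nodes, superpolynomial growth}\label{S3}
In this section we show that Proposition~\ref{P1} cannot be improved, even for two nodes that exchange no fluid.

\subsection{Preliminaries}\label{S31}
Take $L=d=2$, $t=1$, $a=(1,1)$ and $q_{12}=q_{21}=1$. Each job brings an exponential amount with mean $1$ to a single node. In state $j$, node $j$ receives jobs at rate $3n$ and has release rate $4$. The other node receives jobs at rate $n$ and has release rate $2$. All released fluid leaves the network. Condition (\ref{open}) holds.

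We encode a path $f$ by the function $z$ on $[0,1]$ with $z(0)=0$, whose slope at $s$ is $+1$ if $f(1-s)=1$ and $-1$ otherwise. Put $v_1(s):=3s+z(s)$ and $v_2(s):=3s-z(s)$. At time $1-s$, node $\ell$ has release rate $v_\ell'(s)$ and arrival rate $n(v'_\ell(s)-1)$. For $0\le x<1$ and $v\ge0$ let
\[\psi_x(v):=\frac{x}{\e^v-x}=\sum_{i\ge1}x^i\e^{-iv}.\]
Then
\begin{equation}\label{Lex}
\Lambda_f(\vt)=\sum_{\ell=1}^2\int_0^1(v_\ell'(s)-1)\,\psi_{\vt_\ell}(v_\ell(s))\,\dd s=\Psi(\vt_1,z)+\Psi(\vt_2,-z),
\end{equation}
where
\[\Psi(x,z):=\int_0^{3+z(1)}\psi_x(v)\,\dd v-\int_0^1\psi_x(3s+z(s))\,\dd s.\]
The function $z=0$ corresponds to infinitely fast switching. We have $\Psi(x,0)=\frac23\log\frac{1-x\e^{-3}}{1-x}$, and $x-\Psi(x,0)$ is maximal at the solution $x_0\in(0,1)$ of
\[(1-x_0)(1-x_0\e^{-3})=\tfrac23(1-\e^{-3}).\]
With $\psi:=\psi_{x_0}$, define
\[\II_0:=2\big(x_0-\Psi(x_0,0)\big)>0,\qquad W(s):=\psi''(3s),\qquad\Omega:=\int_0^1W(s)^{1/3}\,\dd s,\qquad A:=\frac{\Omega^3}{12}.\]
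The function $W$ is positive and decreasing. By (\ref{Lex}),
\begin{align}\nonumber
\Phi_f(x_0,x_0)=\II_0&+\int_0^1\big(\psi(3s+z(s))+\psi(3s-z(s))-2\psi(3s)\big)\,\dd s\\
\label{Phiex}&+\int_0^{|z(1)|}\big(\psi(3-v)-\psi(3+v)\big)\,\dd v.
\end{align}
The last integral is non-negative. Applying $2\cosh y-2\ge y^2$ to each term of the series for $\psi$, we obtain
\begin{equation}\label{quad}
\II_f\ge\II_0+\int_0^1W(s)z(s)^2\,\dd s.
\end{equation}

\subsection{Tail probabilities}
Let $\chi:=2^{-4/3}\Omega$. We prove that, for $c\in\{1,2\}$,
\begin{equation}\label{both}
\mbox{both $\log\EE\,p_n(J)^c$ and $\log\EE\,\e^{-cn\II_J}$ equal }-cn\II_0-(c^{1/3}\chi+o(1))\,\varphi_n.
\end{equation}
As $p_n(f)\le\e^{-n\II_f}$, it suffices to bound the second quantity from above and the first from below. The constant comes from the identity
\begin{equation}\label{minm}
\min_{m>0}\Big(\frac13\,m\log n+\frac{cAn}{m^2}\Big)=c^{1/3}\chi\,\varphi_n,
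\end{equation}
in which the minimum is attained at $m_n:=(6cAn/\log n)^{1/3}$.

\medskip

$\circ$\: {\it Upper bound.} Suppose that $f$ has $m\ge1$ jumps. Cut $[0,1]$ at the corners of $z$ and at the multiples of $1/\lceil\sqrt m\,\rceil$. This gives $m'\le m+\lceil\sqrt m\,\rceil$ intervals. Let $l_i$ be their lengths, and $W_i$ the minima of $W$ on them. A function of slope $\pm1$ on an interval of length $l$ has squared integral at least $l^3/12$. H\"older's inequality therefore gives
\[\int_0^1Wz^2\ge\frac1{12}\sum_iW_il_i^3\ge\frac{\big(\sum_iW_i^{1/3}l_i\big)^3}{12\,(m')^2}\ge\frac{A-o(1)}{m^2}\]
as $m\to\infty$, uniformly in $f$. Without the extra cuts, the same argument gives the lower bound $W(1)/(12(m+1)^2)$ for every $m\ge0$.

The number of jumps of $J$ is Poisson with mean $1$. We split $\EE\,\e^{-cn(\II_J-\II_0)}$ according to this number, and use (\ref{quad}). The values $m\le n^{1/3}/\log n$ contribute at most $\exp(-n^{1/3}(\log n)^2/C)$, and the values $m>n$ at most $1/n!$. Both are negligible on the scale $\varphi_n$. For the at most $n$ remaining values we have $\log m!\ge(\frac13-o(1))\,m\log n$. The upper bound now follows from (\ref{minm}).

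\medskip

$\circ$\: {\it Lower bound.} Let $m:=\lceil m_n\rceil$. Divide $[0,1]$ into $m$ consecutive intervals, on each of which $W^{1/3}$ has integral $\Omega/m$. Their lengths $l_i$ are increasing and of order $1/m$. Let $z_m$ consist of tents with slopes $\pm1$ over these intervals, alternately above and below the axis. Choose the overall sign so that the last slope corresponds to $j_0$. Then $z_m$ has $m$ corners, and
\[\int_0^1Wz_m^2=\frac{A+o(1)}{m^2},\qquad\sup_s\Big|\int_0^sz_m\Big|=O(m^{-2}).\]
The second estimate holds because the areas $l_i^2/4$ of the tents are monotone and their signs alternate.

Let $\epsilon:=1/(m\log m)$. Shift the $m+1$ lines that make up $z_m$ vertically, by amounts $y_0=0$ and $y_1,\ldots,y_m\in[-\epsilon,\epsilon]$. This moves the $i$-th corner horizontally by $\pm(y_i-y_{i-1})/2$. For large $m$ the corners keep their order, and their positions fill a volume $\epsilon^m$. So $J$ follows one of the resulting paths with probability
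\begin{equation}\label{vol}
\e^{-1}\epsilon^m=\exp\big(-(\tfrac13+o(1))\,m\log n\big).
\end{equation}

All these paths satisfy $\sup|z-z_m|\le\epsilon$. Uniformly over them, $\sup|z|=O(1/m)$, while $z(1)$ and $\sup_s|\int_0^sz|$ are $o(1/m)$. A Taylor expansion of (\ref{Phiex}) gives
\[\Phi_f(x_0,x_0)=\II_0+(A+o(1))\,m^{-2}.\]
Expanding $\partial_x\Psi(x_0,\pm z)$ to first order in $z$, and integrating by parts, gives $\nabla\Phi_f(x_0,x_0)=o(1/m)$. Moreover $\partial_x^2\Psi(x,\pm z)\ge2\e^{-8}$ on $[0,1)$, by the middle expression in (\ref{Lex}). So $\vt_f$ is a critical point within $o(1/m)$ of $(x_0,x_0)$, and $\II_f=\II_0+(A+o(1))m^{-2}$. Lemma~\ref{L2}, with $\vt=\vt_f$ and $b=a$, now yields
\[\log p_n(f)\ge-n\II_0-(A+o(1))\,nm^{-2}-C(\log n)^2.\]
Together with (\ref{vol}) and (\ref{minm}), this completes the proof of (\ref{both}). It also shows that $\II\s=\II_0$.

\subsection{Efficiency properties}
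The case $c=1$ of (\ref{both}) describes $p_n$. By (\ref{sand}), the case $c=2$ describes $\EE_\QQ Z_n^2$. Substituting both into (\ref{runs}) gives the next result.

\begin{proposition}\label{P3}
For the network of Section~$\ref{S31}$ we have $\log p_n=-n\II\s-(\chi+o(1))\varphi_n$ as $n\to\infty$, and the number of runs of the algorithm of \cite{BCKM} satisfies
\[\lim_{n\to\infty}\frac{\log\Sigma_n}{n^{1/3}(\log n)^{2/3}}=(2-2^{1/3})\,\chi>0.\]
In particular, $\Sigma_n$ grows faster than any power of $n$.
\end{proposition}

\begin{remark}\label{R1}
The first inequality in (\ref{sand}) holds for every estimator that samples $J$ under $\PP$ and has conditional mean $p_n(J)$. For this network, every such estimator therefore needs at least $\exp(((2-2^{1/3})\chi-o(1))\varphi_n)$ runs, even one that computes $p_n(J)$ exactly.
\end{remark}

\section{Slow or fast modulation, bounded number of runs}\label{S4}
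Remark~\ref{R1} suggests changing the law of the background process as well. We do so by conditioning the whole system on a slightly larger event, whose probability can be computed exactly.

\subsection{Preliminaries}\label{S41}
We drop (\ref{open}), and assume only that the $\beta_j$ are finite near the origin. The generator of $J$ is now $\gamma Q$, where the speed $\gamma$ is any number in $[1,n]$. The number $p_1>0$ still refers to $n=\gamma=1$. Constants do not depend on $n$ or $\gamma$.

For $x\in\RR^L$ we consider three events. Each states that there are {\it witness times} $s_\ell\in[0,t]$ with $Y_n^{(\ell)}(s_\ell)\ge x_\ell$ for all $\ell\in S$.
\begin{itemize}
\item[$\circ$] In $E_1(x)$, all witness times equal $t$.
\item[$\circ$] In $E_2(x)$, the witness times are equal to each other.
\item[$\circ$] In $E_3(x)$, the witness times are arbitrary.
\end{itemize}
Thus $E_1(na)$ is the event studied so far, while $E_2(na)$ and $E_3(na)$ are the first-passage events of \cite[Section~5]{BCKM}. Below, $E$ denotes any one of $E_1,E_2,E_3$.

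We generate the system from a Poisson clock of rate $\omega:=n(\bar\lambda+\bar q)$, with {\it ticks} $u_1<\cdots<u_N$ in $[0,t]$. Each tick has a {\it mark}, consisting of the next background state and a job $B_i$. In state $j$, a tick brings a job with law $F_j$ with probability $n\lambda_j/\omega$. It causes a transition to $j'\ne j$ with probability $\gamma q_{jj'}/\omega$, and otherwise it does nothing. In the last two cases $B_i=0$.

The law of $J$ on $[0,t]$ at speed $\gamma$ has density at least $\e^{-n\bar qt}$ with respect to its law at speed~$1$. Given $J$, the vector $Y_n(t)$ is a sum of $n$ independent copies of $Y_1(t)$, so that $p_n(f)\ge p_1(f)^n$. By Jensen's inequality,
\begin{equation}\label{crude}
\PP(E(na))\ge\PP(E_1(na))\ge(p_1\e^{-\bar qt})^n.
\end{equation}
For small $\delta>0$ we have $\EE\exp(\delta N+\delta\sum_i|B_i|)\le\e^{Cn}$. By Chernoff's bound and (\ref{crude}), we can therefore fix an integer $K$, independent of $n$ and $\gamma$, such that
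\begin{equation}\label{good}
G:=\Big\{N\le Kn,\ \sum_i|B_i|\le Kn\Big\}\quad\mbox{satisfies}\quad\PP(G^{\rm c})\le\PP(E(na)).
\end{equation}

We count operations in a real-number model. Arithmetic, comparisons, rounding, table look-ups, elementary functions, matrix exponentials and uniform random numbers have unit cost. So do evaluating $F_j$ on a product of intervals, and sampling from $F_j$ conditioned on such a set. For $E_2$ and $E_3$ we also give unit cost to testing whether the deterministic arc between two ticks reaches the target; crude simulation needs this test as well.

\subsection{Rounding, change of measure}
Divide $(0,t]$ into $n^2$ slots $((k-1)h,kh]$, where $h:=t/n^2$. Let $[y]$ be the vector $y$ with its components rounded down to multiples of $1/n$. Put $\hat Y_0:=0$ and, with $j=J((k-1)h)$,
\[\hat Y_k:=\begin{cases}\e^{-hR_j\tr}\hat Y_{k-1}&\mbox{if slot $k$ has no ticks},\\[1mm]
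\big[\e^{-hR_j\tr}\hat Y_{k-1}\big]+\sum_{u_i\,\in\,{\rm slot}\ k}[B_i]&\mbox{otherwise}.\end{cases}\]
We say that {\it overflow} occurs if $N>Kn$, or if $|\hat Y_k|>Kn$ for some $k$. As $|\hat Y_k|\le\sum_i|B_i|$, there is no overflow on $G$.

Suppose that there is no overflow, and consider the error $|Y_n(kh)-\hat Y_k|$. The matrices $P\tr$ are contractions for $|\cdot|$, so the error does not increase over a slot without ticks. Within a slot, all matrices $P$ are within $2\rho h$ of the identity. Over a slot with $c\ge1$ ticks, the error therefore increases by at most
\[4\rho h\,|\hat Y_{k-1}|+2\rho h\sum_{u_i\,\in\,{\rm slot}\ k}\big|[B_i]\big|+\frac{(c+1)L}{n}\le6\rho hKn+\frac{2cL}{n}.\]
There are at most $Kn$ ticks, and hence
\begin{equation}\label{round}
|Y_n(kh)-\hat Y_k|\le6\rho tK^2+2LK\qquad\mbox{for all $k$}.
\end{equation}

Let $\Delta:=6\rho tK^2+2LK+\rho t|a|$. Define $\hat E$ as the event that either overflow occurs, or the rounded process meets the requirement of $E(na-\Delta\one)$ with witness times on the grid $\{kh\}$. By (\ref{prop}), if $Y_n^{(\ell)}(s)\ge na_\ell$, then at the first grid time from $s$ onwards the level is at least $\e^{-\rho h}na_\ell\ge na_\ell-\rho ta_\ell$. Combining this with (\ref{round}), we find
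\begin{equation}\label{incl}
E(na)\subset\hat E\subset E(na-2\Delta\one)\cup G^{\rm c}.
\end{equation}
Our change of measure and estimator are
\[\hat\QQ:=\PP(\,\cdot\,|\,\hat E),\qquad\hat Z_n:=\PP(\hat E)\,1_{E(na)}.\]
The indicator refers to the original, unrounded process. The first inclusion in (\ref{incl}) thus shows that $\hat Z_n$ is exactly unbiased under $\hat\QQ$.

\medskip

$\circ$\: {\it Computing $\PP(\hat E)$.} We reveal the rounded input in chronological order, by repeating three kinds of steps.
\begin{itemize}
\item[(a)] Reveal the next slot that has ticks, or that there is none. The waiting time is geometric.
\item[(b)] Reveal the number of ticks in that slot, a Poisson variable conditioned to be positive. All values that force $N>Kn$ are merged into one outcome.
\item[(c)] For each of these ticks in turn, reveal the next background state and $[B_i]$. All jobs for which a component of $[B_i]$ exceeds $Kn$ are merged into one outcome.
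\end{itemize}
We stop at overflow, or when no ticks are left. The sequence of outcomes, which we call the {\it record}, determines whether $\hat E$ occurs.

These steps drive a finite acyclic Markov chain. Its state consists of the kind of step, the current slot, the number of ticks so far, the background state, the current rounded level, and the subset of $S$ for which the requirement has already been met. For steps (c) it also contains the number of ticks left in the slot. Before overflow, the level lies in $n^{-1}{\mathbb Z}^L_+$ and has norm at most $Kn$, so it takes $O(n^{2L})$ values. The values of $\hat Y$ in the slots skipped by a step (a) are deterministic, and they are checked during that step.

Let $V$ be the probability of $\hat E$ as a function of the state. It is found by backward recursion, and its value in the initial state is $\PP(\hat E)$. For steps (a) and (b) there are $O(n^{2L+3})$ states, each with $O(n^2)$ outcomes that can be listed in one sweep. For steps (c) there are $O(n^{2L+4})$ states, each with $O(n^{2L})$ outcomes. In the level variable, the recursion for $1-V$ at a step (c) is a convolution of finitely supported arrays. The fast Fourier transform evaluates it for all levels at once in $O(n^{2L}\log n)$ operations. In total, $V$ is computed in $O(n^{2L+5})$ operations.

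\medskip

$\circ$\: {\it Sampling from $\hat\QQ$.} At each step, multiply the probability of an outcome by the ratio of $V$ in the next state to $V$ in the current state. The ratios telescope, so this produces a record with its law under $\hat\QQ$. There are $O(n)$ steps, each of cost $O(n^{2L})$.

Given the record, $\hat\QQ$ and $\PP$ agree. So we place the ticks as uniform order statistics within their slots, and draw each job from $F_j$ conditioned on its recorded cell. After an overflow we complete the sample under $\PP$, given the record. This completion and the evaluation of the indicator take $O(n)$ expected operations.

\subsection{Efficiency properties}
The relative variance of $\hat Z_n$ equals $\PP(\hat E)/\PP(E(na))-1$. By (\ref{good}) and (\ref{incl}), it is bounded if
\begin{equation}\label{insens}
\PP(E(na-2\Delta\one))\le C\,\PP(E(na)).
\end{equation}
Logarithmic asymptotics are too coarse to give this, and we do not have exact asymptotics. Instead, we transform samples in the larger event into samples in the smaller one by adding a bounded number of jobs.

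Choose $b_0>0$ such that $F_j(B^{(k)}\ge b_0)\ge b_0$ for all pairs $(j,k)$ with $F_j(B^{(k)}>0)>0$. Put
\[\eta:=\frac{\e^{-\rho t}}{2K}\min_{\ell\in S}a_\ell,\qquad\epsilon:=\frac{b_0\eta}2,\qquad\delta:=\min\Big\{\frac t2,\ \frac{\eta}{8\rho},\ \frac{\epsilon}{8\rho KL}\Big\}.\]
Let $e_\ell$ be the $\ell$-th unit vector. We claim that, for $\ell\in S$ and every $x$ with $x_\ell\ge na_\ell/2$,
\begin{equation}\label{step}
\PP(E(x)\cap G)\le C\,\PP(E(x')),\qquad\mbox{where}\quad x':=x+\epsilon e_\ell-\frac{\epsilon}{2L}\one.
\end{equation}

\medskip

$\circ$\: {\it Choosing a tick.} Take a sample in $E(x)\cap G$, together with its witness times. By (\ref{shot}) and the bound on the total input, there are a node $k$ and a job at some time $u\le s_\ell$ such that $B^{(k)}>0$ and $P_J(u,s_\ell)_{k\ell}\ge a_\ell/(2K)$. Let $u_i\le u$ be the {\it first} tick whose job has a positive $k$-th component. By (\ref{prop}),
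\begin{equation}\label{first}
u_i\le s_\ell\qquad\mbox{and}\qquad P_J(u_i,s_\ell)_{k\ell}\ge\eta.
\end{equation}
Let $A_k$ be the part of $E(x)\cap G$ on which (\ref{first}) holds for node $k$ and some choice of witness times. The events $A_1,\ldots,A_L$ cover $E(x)\cap G$, so it suffices to bound $\PP(A_k)$ for a fixed $k$.

\medskip

$\circ$\: {\it Adding a job.} Given a sample in $A_k$, let $j:=J(u_i)$. Almost surely $\lambda_j>0$ and $F_j(B^{(k)}>0)>0$. Independently draw $\tau$ uniformly from $(0,\delta/n)$, and $B$ from $F_j$ conditioned on $B^{(k)}\ge b_0$. Insert state $j$ at time $u_i$ for a duration $\tau$, as in Section~\ref{S21}. Move each tick $u_r$, with its mark, to $\alpha(u_r)$, and add a tick with job $B$ at the start of the gap.

By (\ref{ins}), the contribution of the old jobs at time $\alpha(s)$ differs from the old value $Y_n(s)$ by at most $4\rho\tau Kn\le\epsilon/(2L)$. By (\ref{ins}) and (\ref{first}), the new job contributes at least $b_0(\eta-4\rho\tau)\ge\epsilon$ to node $\ell$ at time $\alpha(s_\ell)$. Since $\alpha(t)=t$, the images of the witness times are admissible for each of the three events. So the new sample lies in $E(x')$.

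\medskip

$\circ$\: {\it Comparing the laws.} The transformation is injective. Indeed, the added tick is the first one in the new sample whose job has a positive $k$-th component, and $\tau$ is the time from it to the next tick.

Under $\PP$, a sample with $N$ ticks has density $\e^{-\omega t}\omega^N$ in its ordered epochs, multiplied by the transition kernels of its marks. The added tick leaves the background state unchanged, so it multiplies this expression by $n\lambda_jF_j(\dd B)$. The pair $(\tau,B)$ was drawn with a density of at most $n/(\delta b_0)$ with respect to $\dd\tau\,F_j(\dd B)$. The map from $(u_1,\ldots,u_N,\tau)$ to the new epochs has Jacobian
\[(1-\tau/t)^N\ge\Big(1-\frac1{2n}\Big)^{Kn}\ge2^{-K}.\]
The transformation therefore maps $\PP(\,\cdot\cap A_k)$ to a measure whose density with respect to $\PP$ is at most $2^K/(\delta b_0\lambda_-)$, where $\lambda_-$ is the smallest positive $\lambda_j$. This measure has mass $\PP(A_k)$ and is carried by $E(x')$. This proves (\ref{step}).

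\medskip

By (\ref{good}) and (\ref{step}), we have $\PP(E(x))\le C\,\PP(E(x'))+\PP(E(na))$. Applying this once for each $\ell\in S$ raises every threshold with index in $S$ by at least $\epsilon/2$. Starting from $x=na-2\Delta\one$, after $\lceil4\Delta/\epsilon\rceil$ such rounds all these thresholds have reached $na_\ell$. Along the way they stay above $na_\ell-2\Delta-\epsilon$, which is at least $na_\ell/2$ for large $n$. This proves (\ref{insens}) for large $n$, and (\ref{crude}) covers the remaining values. We summarize what has been proved.

\begin{proposition}\label{P4}
Suppose that the $\beta_j$ are finite near the origin and that $p_1>0$. There is a $C$ such that, for all $n\ge1$, all speeds $\gamma\in[1,n]$ and each $E\in\{E_1,E_2,E_3\}$,
\[\EE_{\hat\QQ}\hat Z_n=\PP(E(na))\qquad\mbox{and}\qquad0\le\hat Z_n\le C\,\PP(E(na)).\]
In particular, the number of runs $(\ref{runs})$ of this estimator satisfies
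\[\Sigma_n\le C\,T^2/\varepsilon^2.\]
In the model of computation of Section~$\ref{S41}$, the set-up takes $O(n^{2L+5})$ operations, and each run takes $O(n^{2L+1})$ operations in expectation.
\end{proposition}

\begin{remark}
A run in which $E(na)$ occurs has exactly the law $\PP(\,\cdot\,|\,E(na))$. So a bounded expected number of runs gives an exact sample of the whole system conditioned on the rare event. If many samples are needed, one can store an alias table for every state of the finite chain. The set-up then takes $O(n^{4L+4})$ operations, and a run takes $O(n)$ in expectation.
\end{remark}

\section{Discussion and concluding remarks}\label{S5}
Under (\ref{open}), the worst-case order of $\log\Sigma_n$ for the algorithm of \cite{BCKM} is $n^{1/3}(\log n)^{2/3}$. The loss comes from sampling the background path under its original law, and the measure of Section~\ref{S4} removes it.

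These are asymptotic results, and we have run no simulation experiments. The limit in Proposition~\ref{P3} is about $0.16$, while the set-up in Proposition~\ref{P4} has a high degree and our bound on its constant $C$ is large. For moderate $n$ the algorithm of \cite{BCKM} may well be the faster one. Without modulation, Proposition~\ref{P4} improves on the number of runs found in \cite{BCKM}, but not on the total work.

We do not know whether polynomial total work can be achieved with a degree that does not depend on $L$. Nor do we have a criterion, in terms of the parameters of a multi-node network, that decides whether the algorithm of \cite{BCKM} is polynomial.

\section*{Appendix A. Proof of Lemma \ref{L1}}
The relaxed paths form a compact metrizable set in the weak$^*$ topology. If $w_k\to w$, then $P_{w_k}\to P_w$ uniformly, by the Arzel\`a--Ascoli theorem and uniqueness for the defining linear equation. Each $\vt\in U_w$ then lies in $U_{w_k}$ for large $k$, and $\Phi_{w_k}(\vt)\to\Phi_w(\vt)$. So $\hat\II_w$ is lower semicontinuous, and it has a minimizer $w$. Write $\hat\II:=\hat\II_w$. As $\hat\II_f\le\II_f$ for every path $f$, we have $\hat\II\le\II\s<\infty$.

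The set ${\mathscr D}$ is open and convex and contains $0$. If $\vt$ lies in the closure $\bar U_w$, then $(1-\epsilon)\vt\in U_w$ for $0<\epsilon<1$. By concavity, $\Phi_w\le\hat\II$ on $\bar U_w$. By (\ref{coer}) and upper semicontinuity, the convex set
\[\Theta:=\{\vt\in\bar U_w:\Phi_w(\vt)=\hat\II\}\]
is not empty. We must show that it meets $U_w$. The statements about $b\s$ are then the first-order conditions, as $U_w$ is relatively open in ${\mathscr K}$, and $b\s_\ell\ge0=a_\ell$ for $\ell\notin S$.

Suppose that $\Theta\cap U_w$ is empty. Take $\vt^0$ in the relative interior of $\Theta$, and choose $u_0$ and $j$ with $P_w(u_0)\vt^0\notin{\mathscr D}_j$. Then
\begin{equation}\label{infty}
\kappa_j(P_w(u_0)\vt)=\infty\qquad\mbox{for all }\vt\in\Theta.
\end{equation}
Otherwise $P_w(u_0)\vt^0$ would be a strict convex combination of a point of ${\mathscr D}_j$ and a point of its closure, and so would lie in ${\mathscr D}_j$.

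Let $w^\tau$ be obtained from $w$ by inserting state $j$ at time $u_0$ for a small duration $\tau$. By minimality there is a $\vt^\tau\in U_{w^\tau}$ with $\Phi_{w^\tau}(\vt^\tau)\ge\hat\II-\tau$. Replace it by the point with this property that is closest to $0$ on its ray. Then either $\vt^\tau=0$ or $\Phi_{w^\tau}(\vt^\tau/2)<\hat\II$. By (\ref{coer}), the vectors $\vt^\tau$ stay bounded as $\tau\downarrow0$.

Fix $\delta>0$ with $\delta\one\in{\mathscr D}$. By (\ref{ins}) there is a $C\ge1/t$ such that, with $\epsilon:=C\tau$,
\[P_w(u)\vt^\tau\le P_{w^\tau}(\alpha(u))\vt^\tau+\epsilon\delta\one\qquad\mbox{for all $u$}.\]
Each $\kappa_i$ is non-decreasing and convex, and is non-negative on $\RR_+^L$. Hence
\[\kappa_i\big((1-\epsilon)P_w(u)\vt^\tau\big)\le(1-\tau/t)\,\kappa_i\big(P_{w^\tau}(\alpha(u))\vt^\tau\big)+\epsilon\,\kappa_i(\delta\one).\]
In particular $(1-\epsilon)\vt^\tau\in U_w$. Let $\Gamma_\tau\ge0$ be the integral of $\kappa_j(P_{w^\tau}(v)\vt^\tau)$ over the gap. Multiply the last inequality by $w_i(u)$, sum over $i$ and integrate over $u$. This gives $\Lambda_w((1-\epsilon)\vt^\tau)\le\Lambda_{w^\tau}(\vt^\tau)-\Gamma_\tau+O(\tau)$, and therefore
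\[\hat\II\ge\Phi_w((1-\epsilon)\vt^\tau)\ge\hat\II+\Gamma_\tau-O(\tau).\]
So $\Gamma_\tau=O(\tau)$, and every limit point of $\vt^\tau$ as $\tau\downarrow0$ lies in $\Theta$. But $P_{w^\tau}(v)\to P_w(u_0)$ uniformly over $v$ in the gap. By (\ref{infty}) and the lower semicontinuity of $\kappa_j$, this forces $\Gamma_\tau/\tau\to\infty$, a contradiction. \qed

\section*{Appendix B. Proof of Lemma \ref{L2}}
We begin with a small-ball estimate. Let $\nu$ be a measure on $\RR_+^L$ with $\int\e^{\delta|y|}\nu(\dd y)\le M$, and let $X$ be compound Poisson with L\'evy measure $n\nu$, where $n\ge2$. We show that
\begin{equation}\label{ball}
\PP\big(|X-\EE X|\le C(\log n)^2\big)\ge n^{-C},
\end{equation}
where $C$ depends only on $L$, $\delta$ and $M$.

Put $R:=(2/\delta)\log n$. With probability at least $\e^{-M}$ there are no jumps with $|y|>R$, and such jumps contribute at most $2M/\delta$ to $|\EE X|$. They are independent of the other jumps, so we may assume that $|y|\le R$ on the support of $\nu$.

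Let $r:=\lceil\log_2n\rceil$, let $n_i:=n2^{-i}$ for $1\le i\le r$, and let $n_{r+1}:=n_r$. Write $X-\EE X=\sum_{i=1}^{r+1}X_i$, where the $X_i$ are independent centered compound Poisson vectors with L\'evy measures $n_i\nu$. Each of these blocks will cancel most of the fluctuation left by the previous one. Put
\[\Gamma:=\int yy\tr\nu(\dd y),\qquad\mu:=8LR^2,\qquad G_i:=n_i\Gamma+\mu\,{\rm Id},\]
and define recursively
\[v_0:=0,\qquad\eta_i:=-G_i^{-1}v_{i-1},\qquad v_i:=v_{i-1}+X_i+\mu\eta_i.\]
Call stage $i$ successful if $v_i\tr G_i^{-1}v_i\le4L$.

Condition on $X_1,\ldots,X_{i-1}$, and suppose that the earlier stages were successful. Since $G_i\ge G_{i-1}/2$ as quadratic forms (and $\eta_1=0$), we have $\eta_i\tr G_i\eta_i\le8L$. So the Euclidean norm of $\eta_i$ is at most $1/R$, and $1+\langle\eta_i,y\rangle\in[0,2]$ on the support of $\nu$. Multiply the jump intensity of block $i$ by this function. Under the new law $X_i$ has mean $n_i\Gamma\eta_i=-v_{i-1}-\mu\eta_i$ and covariance at most $2G_i$. Thus $v_i$ is centered, and by Markov's inequality the stage succeeds with probability at least $\frac12$. The density of the new law has second moment $\exp(n_i\eta_i\tr\Gamma\eta_i)\le\e^{8L}$ under the original law. By the Cauchy--Schwarz inequality, the original probability of success is at least $\e^{-8L}/4$.

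All $r+1$ stages therefore succeed with probability at least $n^{-C}$. In that case $|v_{r+1}|\le CR$, because $n_{r+1}\le1$, and $\mu|\eta_i|\le CR$ for all $i$. As $X-\EE X=v_{r+1}-\mu\sum_i\eta_i$, this proves (\ref{ball}).

\medskip

We turn to the lemma itself; all probabilities are now conditional on $J=f$. Let $\nu_f$ be the L\'evy measure of $Y_1(t)$, and put $\nu(\dd y):=\e^{\langle\vt,y\rangle}\nu_f(\dd y)$. Since $|P_f(u)\tr B|\le|B|$, we have $\int\e^{\delta|y|}\nu(\dd y)\le M$, with $\delta$ and $M$ depending only on ${\mathscr C}$ and the model. The vector $\vt=P_f(t)\vt$ lies in ${\mathscr C}$, and is thus bounded.

For $\ell\in S$ we have $\int y_\ell\,\nu(\dd y)=b_\ell\ge a_\ell/2$. For a small fixed $\eta>0$, the region where $y_\ell<\eta$ or $|y|>1/\eta$ contributes at most $a_\ell/4$ to this integral. Outside that region $y_\ell\,\e^{\langle\vt,y\rangle}$ is bounded. So $\nu_f(y_\ell\ge\eta)\ge1/C$. Split the Poisson process into $L$ independent parts of equal intensity, and require part $\ell$ to have at least $2a_\ell/\eta$ such jumps. This shows that
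\[\PP(Y_1(t)\ge2a)\ge c_0>0,\]
uniformly in $f$ and $\vt$.

Let $H:=\langle\vt,b\rangle-\Lambda_f(\vt)$, which is non-negative by convexity. Put $k:=\lceil n\epsilon+C_1(\log n)^2\rceil$, with $C_1$ large. If $k\ge n/2$, the claim follows from $p_n(f)\ge c_0^n\ge c_0^{2k}$. Otherwise, write $Y_n(t)$ as the sum of independent vectors distributed as $Y_{n-k}(t)$ and $Y_k(t)$. Twisting the first by $\vt$ and using (\ref{ball}), we find
\[\PP\big(|Y_{n-k}(t)-(n-k)b|\le C(\log n)^2\big)\ge\exp\big(-nH-C'(\log n)^2\big).\]
If $C_1$ is large enough, then $Y_{n-k}(t)\ge(n-2k)a$ on this event. The second vector is at least $2ka$ with probability at least $c_0^k$. Multiplying the two probabilities gives the claim.

If $L=1$, then $\int y^2\nu(\dd y)\ge a^2/(4M)$, and the third moments are uniformly bounded. For a suitable $C$ and large $n$, the Berry--Esseen theorem gives $\PP(|X-\EE X|\le C)\ge n^{-1/2}$. Using this in place of (\ref{ball}), with $k:=\lceil n\epsilon+C_1\rceil$, proves the last statement. \qed

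\section*{Appendix C. Proof of Lemma \ref{L3}}
This lemma is auxiliary, and we claim no novelty for it. Expansions in iterated integrals are standard in the numerical analysis of control systems \cite{GK}. The link between second-order iterated integrals and the ordering of independent random variables appears in \cite{AV}; see \cite{PO} for bounds on the number of switches with three controls. We use Richter's form of Carath\'eodory's theorem \cite{RI}. It states that, given a finite measure, a set of full measure and $d$ integrable functions, some non-negative measure with at most $d$ atoms, all in that set, gives these functions the same integrals.

Consider the equation
\[\xi'=\sum_jw_jV_j(\xi),\qquad\xi(t)=({\rm Id},0,0),\]
where $\xi=(P,x,y)$ and
\[V_j(\xi):=\big(R_jP,\ -\kappa_j(P\vt),\ -P\tr\nabla\kappa_j(P\vt)\big).\]
The first component of the solution is $P_w$. At time $0$ the other two components equal $\Lambda_w(\vt)$ and $\nabla\Lambda_w(\vt)$. As $\vt\in U_w$, the $V_j$ are smooth on a neighborhood of the trajectory. Modify them outside a smaller, compact neighborhood, so that they become smooth with compact support. The estimates below show that for large $m$ the approximating trajectories stay in that neighborhood. So the modification is harmless, and the neighborhood provides ${\mathscr C}$.

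Divide $[0,t]$ into $m$ intervals of length $h=t/m$. By Taylor expansion, the flow across one interval is determined, up to a uniform error $O(h^3)$, by the numbers
\begin{equation}\label{iter}
\int w_j(u)\,\dd u\qquad\mbox{and}\qquad\iint_{v<u}w_i(v)w_j(u)\,\dd v\,\dd u,
\end{equation}
taken over that interval. We construct a path with at most $d^2$ pieces that has the same numbers.

Start from the measures $\mu_j(\dd u):=w_j(u)\,\dd u$ on the interval. For $j=1,\ldots,d$ in turn, use Richter's theorem to replace $\mu_j$ by a measure with at most $d$ atoms. Require it to preserve the mass of $\mu_j$ and the $d-1$ integrals $\int\mu_i(\{v:v<u\})\,\mu_j(\dd u)$ for $i\ne j$, and to avoid all atoms placed earlier. No two of the measures ever share an atom, so the integrals with the roles of $i$ and $j$ reversed are preserved as well.

At the end, list the at most $d^2$ atoms in increasing order. Let $g$ visit the corresponding states in that order, for durations equal to the masses. Then $g$ reproduces the single integrals in (\ref{iter}), and the double integrals with $i\ne j$. For $i=j$ the double integral is half the square of the single one, so it is reproduced too.

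Do this on each of the $m$ intervals. The flow across an interval has Lipschitz constant $1+O(h)$, so the local errors add up to $O(m^{-2})$ at the endpoints of the intervals. In between, the error is $O(1/m)$. Finally, by Gronwall's inequality, replacing $g$ by $f$ changes the trajectory by at most $C\,{\rm dist}(f,g)$. This last step alone proves the statement for $g=w$. \qed

\end{document}
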